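# Provably Training Deep Sign Networks with Surrogate Gradients at Width Polynomial in the Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with sign activations are trained by substituting a surrogate for the derivative of the sign in the backward pass. The known convergence guarantees for deep networks of this kind need the hidden features to stay close to their initial values, and what happens once training replaces them is an open question. We show that surrogate-gradient training of a residual sign network satisfies the regret bound of online gradient descent for a fixed kernel, at a width $m$ that is polynomial in the depth. In particular, the perceptron rule applied to all layers obeys Novikoff's mistake bound, up to one extra mistake. This holds even though, beyond depth $O(\log\log m)$, every update flips a constant fraction of the last-layer neurons on every input. Without shortcuts, the same result holds at width singly exponential in the depth. The proof rests on a linear response formula that does not require stable features.

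## 1 Introduction

Binary activations make inference cheap, and they are the basic nonlinearity of binarized and spiking networks. Their derivative vanishes almost everywhere, so practitioners backpropagate through a surrogate derivative instead. The method is known as straight-through estimation or surrogate-gradient learning [5, 13, 27]. Combined with real-valued shortcuts, it trains deep binary networks in practice [17]. Its updates are not gradients of the training loss, and its theory is far less developed than that of gradient descent.

Depth is the main obstacle. For smooth and ReLU activations, convergence at width polynomial in the depth is proved by showing that the features barely move [2, 9]. A random sign layer, however, turns a fraction $p$ of flipped inputs into a fraction of order $\sqrt p$ of flipped outputs. At width $m$, a single flip therefore spreads within about $\log\log m$ layers. The recent work [26] proves that straight-through training of wide networks reaches an exact fit. It notes that all of its upper bounds for deep networks rest on features that stay near the random start, and it asks how long training takes, and where it ends, once those features have been replaced. We answer this question for sign networks trained by the perceptron rule with small steps.

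We make three contributions. First, we prove a regret bound and a perceptron convergence theorem for deterministic sign networks in which every layer is trained. No noise is injected, and examples may repeat in an adversarial order. For residual networks, the depth can be as large as $m^{c}$ for a constant $c>0$. To our knowledge, no earlier guarantee for sign networks allows width polynomial in the depth. Second, we prove that the features are replaced in this regime, so no argument based on their stability can give the result. Finally, we derive a finite-width formula for the output in terms of the correlations that actually occur during training. These correlations are unstable, but the matrix they generate dominates one fixed kernel, and this suffices for online learning.

### 1.1 Related Work

**Straight-through estimation.** The analyses in [25, 18, 14, 24] concern one hidden layer. The closest works on deep networks are [26], discussed above, and that of Eilers, Memmesheimer and Goedeke [10]. The latter introduced a surrogate-gradient version of the neural tangent kernel [12], and our kernel $\Theta$ is its residual analogue. They prove that their kernel describes training at fixed depth and infinite width for activations with Lipschitz derivatives. For the sign activation, they give numerical evidence.

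**Deep random networks.** The sensitivity of random deep networks to perturbations is described by mean-field theory in [21], and for quantized activations in [6]. We prove this sensitivity along the training trajectory and then use it to bound eigenvalues from below. Two matrix arguments that we use for this purpose are borrowed: Gershgorin bounds for Hadamard powers [20], and a diagonal shift under a dual activation [1].

**Gaussian conditioning and online learning.** We handle the reuse of a random matrix and its transpose by the conditioning technique of [7, 4]. It underlies the tensor program framework [23], and [16] develops it for polynomially many iterations of message passing. Treating a wide network as an approximate linear online learner is standard for ReLU networks [8]. Our final step is the classical potential argument of [19, 28].

### 1.2 Notations

On $\mathbb R^m$ we use the normalized inner product $\langle u,v\rangle=u^\top v/m$ and its norm $\|\cdot\|$. In other dimensions, $u\cdot v$ and $|u|$ are Euclidean. The symbol $\circ$ denotes the entrywise product. Scalar functions act entrywise on vectors and matrices, and $\operatorname{sgn}(0)=1$. A correlation matrix is a positive semidefinite matrix with unit diagonal.

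### 1.3 Organization

Section 2 describes the networks and the training rule. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendix A.

## 2 Problem Setup

### 2.1 Prediction Model: Deep Sign Network

Fix $\beta_1,\dots,\beta_L\in(0,1]$ and put $\alpha_l=(1-\beta_l^2)^{1/2}$. On input $x\in\mathbb R^d$, the network computes

$$
z^0=W^0x,\qquad h^l=\operatorname{sgn}(z^l),\qquad z^l=\alpha_lz^{l-1}+\beta_lW^lh^{l-1}\quad(1\le l\le L),\qquad f=\langle a,h^L\rangle .
$$

All hidden layers have width $m$. The initial weights are independent. The entries of $W^0$ and $a$ are $N(0,1)$, and those of $W^1,\dots,W^L$ are $N(0,1/m)$. We regard the readout as a layer with $\alpha_{L+1}=0$ and $\beta_{L+1}=1$, and we set

$$S=\sum_{l=1}^{L+1}\beta_l^2 .$$

Our width requirement is polynomial in $L$, $e^S$ and $1/\min_l\beta_l$.

### 2.2 Concrete Examples

**Standard residual network.** Take $\beta_l^2=1/(l+1)$. Then $\bar z^l=\sqrt{l+1}\,z^l$ satisfies $\bar z^l=\bar z^{l-1}+W^l\operatorname{sgn}(\bar z^{l-1})$. This is the shortcut structure of [17], and $z^l$ is the normalized residual stream. Here $e^S\le e(L+1)$.

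**Depth-scaled residual network.** Take $\beta_l^2=1/L$. Then $S=2$.

**Plain network.** Take $\beta_l=1$. This is a multilayer perceptron, and $S=L+1$.

### 2.3 The Training Procedure

Let $\varphi$ be the surrogate derivative.

> **Algorithm 1: Surrogate-gradient training with step size $\eta$.** For $t=1,2,\dots$:
>
> 1. Receive $x_t$ and compute $z_t^l$, $h_t^l$ and $f_t$ with the current weights.
> 2. Receive an error signal $y_t\in\{-1,0,1\}$. If $y_t=0$, go to the next round.
> 3. With the current weights, compute $g_t^L=\varphi(z_t^L)\circ a$ and, for $l=L,\dots,1$,
> $$g_t^{l-1}=\alpha_lg_t^l+\beta_l\,\varphi(z_t^{l-1})\circ (W^l)^\top g_t^l .$$
> 4. Add $\eta y_t\,g_t^0x_t^\top$ to $W^0$. Add $\eta y_t\beta_l\,g_t^l(h_t^{l-1})^\top/m$ to $W^l$ for $l\ge1$. Add $\eta y_t\,h_t^L$ to $a$.

This is backpropagation with $\varphi$ in place of $\operatorname{sgn}'$. It uses one common learning rate $m\eta$ for the unit-variance parameters $W^0$, $\sqrt m\,W^l$ and $a$. We call a round with $y_t\ne0$ an *update*. The *perceptron rule* sets $y_t$ to the label of $x_t$ when $\text{label}\cdot f_t\le0$, which counts as a mistake, and to $0$ otherwise.

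**Theorem 1 (Informal).** *Consider either residual network, and $n$ labeled inputs with normalized margin $\gamma$ for the kernel of Section 3.1. At width $\operatorname{poly}(L,1/\gamma,\log n)$, with high probability, the perceptron rule makes fewer than $1/\gamma^2+1$ mistakes in any order of presentation. If $L\ge C\log\log m$, each of these updates flips a constant fraction of the last-layer neurons on every one of the inputs.*

## 3 Main Results

### 3.1 Assumptions and the Surrogate Kernel

**Assumption 1.**

1. $L\ge3$, and the inputs come from a fixed set $\mathcal X$ of $n$ unit vectors with $x\cdot x'\ge1/2$ for all $x,x'\in\mathcal X$.
2. $\varphi$ is Lipschitz and not constant. It is also positive definite, meaning that $\varphi(z)=\int\cos(\xi z)\,\mu(d\xi)$ for a finite nonnegative measure $\mu$.

Two comments are in order.

(a) The condition on inner products amounts to a bias coordinate. For arbitrary unit vectors $\tilde x$, the inputs $x=(\tilde x,\sqrt3)/2$ satisfy it.

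(b) The second condition covers, at any scale, the triangle $(1-|z|)_+$ of [17], the function $(1+|z|)^{-2}$ of [27], and the derivatives of the logistic, arctangent and error functions. It excludes the identity and clipped-identity estimators.

For $\rho\in[-1,1]$ and $Z\sim N(0,1)$, define

$$
\kappa(\rho)=\tfrac2\pi\arcsin\rho,\qquad \chi(\rho)=\sqrt{\tfrac2\pi}\;\mathbb E\,\varphi\big(\sqrt{1-\rho^2}\,Z\big),\qquad F_l(\rho)=\alpha_l^2\rho+\beta_l^2\kappa(\rho).
$$

Let $F_{k:l}$ be the map that applies $F_{k+1},\dots,F_l$ in turn, so that $F_{l:l}$ is the identity. Given $\rho_0,\dots,\rho_L$, define $\Psi=\Psi^{L+1}$ by

$$
\Psi^0=\rho_0,\qquad \Psi^{l+1}=\big(\alpha_{l+1}^2+\beta_{l+1}^2\chi(\rho_l)\big)\Psi^l+\beta_{l+1}^2\kappa(\rho_l). \tag{1}
$$

The surrogate tangent kernel is $\Theta(\rho)=\Psi(\rho,F_{0:1}(\rho),\dots,F_{0:L}(\rho))$. Fix any $\tau\in(0,1)$. We compete with the reproducing kernel Hilbert space $\mathcal H$ of the damped kernel

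$$\mathcal K(x,x')=\Theta\big((1-\tau)\,x\cdot x'\big).$$

Appendix A.1 shows that this kernel is positive semidefinite. The updates themselves do not involve $\tau$.

**Assumption 2 (Width and step size).** For a horizon $T$ and a failure probability $\delta$, we have

$$
m^{-1/6}\le\eta\le\Lambda^{-C_0},\qquad\text{where}\quad \Lambda=\frac{LT\,e^S\log(4mn/\delta)}{\tau\min_l\beta_l}
$$

and $C_0$ is a sufficiently large constant that depends only on $\varphi$.

Such a step size exists once $m$ exceeds a fixed polynomial in $L$, $T$, $e^S$, $1/\tau$, $1/\min_l\beta_l$ and $\log(4n/\delta)$. The degree of this polynomial does not depend on the depth.

From now on, $O^*(\epsilon)$ denotes a number, a vector or a matrix of norm at most $\Lambda^C\epsilon$, where $C$ depends only on $\varphi$. We choose $C_0$ last. Thus, for each of the finitely many pairs of exponents $a>b$ that occur below, a term $O^*(\eta^a)$ is at most $\eta^b$.

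### 3.2 Linear Response without Stable Features

For a run of Algorithm 1, define the *realized correlations*

$$
P^0_{st}=x_s\cdot x_t,\qquad P^l_{st}=\alpha_l^2P^{l-1}_{st}+\beta_l^2\langle h_s^{l-1},h_t^{l-1}\rangle,\qquad \widehat\Theta=\Psi(P^0,\dots,P^L). \tag{2}
$$

Each $P^l$ is a $T\times T$ correlation matrix indexed by rounds. Let $p^l_{st}$ be the fraction of coordinates in which $h_s^l$ and $h_t^l$ differ. We say that rounds $s<t$ are *separated* if $y_r\neq0$ for some $s\le r<t$.

**Proposition 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the following statements hold simultaneously for all sequences $(x_t,y_t)_{t\le T}$ in $\mathcal X\times\{-1,0,1\}$.*

*(a) $f_t=\eta\sum_{s<t}y_s\widehat\Theta_{st}+O^*(\eta^{7/6})$ for all $t$.*

*(b) $\langle h_s^l,h_t^l\rangle=\kappa(P^l_{st})+O^*(\eta^{2/3})$ for all $s,t,l$.*

*(c) If $s$ and $t$ are separated, then $p^0_{st}\ge\eta^{6/5}$, and $p^l_{st}\ge0.4\,(1-P^l_{st})^{1/2}$ for all $l\ge1$.*

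The proof occupies Appendices A.2–A.4, and its idea is as follows. An error of norm $\epsilon$ in a preactivation can flip a fraction $\epsilon^{2/3}$ of the signs. Iterating this estimate over the layers would cost a width doubly exponential in $L$.

We show instead that the error passed to the next layer lies, up to a negligible remainder, in the span of the earlier backward vectors $g_s^l$. If these vectors are well conditioned, the error is a small change in their coefficients. The coefficients obey a linear recursion, so the exponent $2/3$ does not compound.

The conditioning comes from the instability itself. Each update flips a few first-layer neurons, and the following layers amplify the flips. The next backward pass is therefore linearly independent of the earlier ones, even when the input repeats.

### 3.3 Online Learning with Sign Networks

When $x_s=x_t$, the entry $\widehat\Theta_{st}$ can be far from $\Theta(1)$. Online learning needs only a one-sided comparison.

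**Proposition 3.** *On the event of Proposition 2, $\;\widehat\Theta\succeq(\mathcal K(x_s,x_t))_{s,t}-O^*(\eta^{1/3})\,I$.*

**Theorem 4 (Regret).** *On the event of Proposition 2, every sequence of $T$ rounds with $M$ updates and every $f^*\in\mathcal H$ satisfy*

$$
\sum_{t=1}^Ty_t\Big(f^*(x_t)-\frac{f_t}{\eta}\Big)\le\frac{\|f^*\|_{\mathcal H}^2+(M+1)\,\Theta(1)}2 . \tag{3}
$$

Both statements are proved in Appendix A.5. Since (3) holds for all sequences at once, the adversary may see the weights.

For example, let $\ell_t$ be hinge or absolute losses and let $R>0$. Predict $\hat f_t=f_t/(\eta b)$ with $b=\sqrt{(T+1)\Theta(1)}/R$, and let $-y_t\in\{-1,0,1\}$ be a subgradient of $\ell_t$ at $\hat f_t$. Convexity and (3), applied to $bf^*$, give

$$
\sum_{t\le T}\ell_t(\hat f_t)-\inf_{\|f^*\|_{\mathcal H}\le R}\;\sum_{t\le T}\ell_t(f^*(x_t))\le R\sqrt{(T+1)\,\Theta(1)} .
$$

### 3.4 Every Update Replaces the Features

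**Theorem 5.** *Let $\beta_1\ge\dots\ge\beta_L$ and $k=\lceil\log_2\log_2m\rceil$. On the event of Proposition 2, any two separated rounds $s<t\le T$ satisfy*

$$
p^L_{st}\ge\min\Big\{\frac15,\ \frac1{25}\sum_{l=k+1}^L\beta_l^2\Big\},
$$

*even if $x_s=x_t$.*

The proof is in Appendix A.6. Rounds with $y_t=0$ leave the network unchanged, so we may insert two of them to probe any input before and after an update. The flipped fraction is at least $1/50$ in the depth-scaled network when $L\ge2k$. It is at least $1/5$ in the standard residual network when $L\ge150(k+2)$, and in the plain network when $L\ge k+5$.

### 3.5 Global Convergence for Deep Sign Networks

A labeling $y:\mathcal X\to\{\pm1\}$ has *normalized margin* $\gamma$ if some $f^*\in\mathcal H$ satisfies $y(x)f^*(x)\ge1$ on $\mathcal X$ and $\Theta(1)\|f^*\|_{\mathcal H}^2\le\gamma^{-2}$.

**Theorem 6.** *Suppose that the labeling has normalized margin $\gamma$, and that Assumptions 1 and 2 hold with $T\ge\gamma^{-2}+1$. With probability at least $1-\delta$, the perceptron rule makes fewer than $\gamma^{-2}+1$ mistakes on every infinite sequence of inputs from $\mathcal X$. In particular, cycling through $\mathcal X$ ends at a network that classifies all of $\mathcal X$ correctly.*

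*Moreover, the margin obeys the following bounds, where $C$ depends only on $\varphi$.*

*(a) Suppose that distinct inputs satisfy $x\cdot x'\le1-\Delta$, and let $\tau=\Delta/(8\log4n)$. Then every labeling has a normalized margin with*

$$\gamma^{-2}\le Ce^{CS}\beta_1^{-2}\,n\sqrt{\log(4n)/\Delta}.$$

*(b) Consider the depth-scaled network with $\tau=1/2$. Suppose that $y(x)f^*(x)\ge1$ on $\mathcal X$ for a function $f^*$ of norm $R$ in the Hilbert space of the kernel $\kappa(x\cdot x'/8)$. Then we may take $\gamma^{-2}\le CR^2$, whatever the depth.*

The proof is in Appendix A.7. By part (a), both residual networks fit arbitrary labels with width and number of updates polynomial in $n$, $1/\Delta$ and $L$. For the plain network, both quantities are $e^{O(L)}\operatorname{poly}(n,1/\Delta)$.

## 4 Conclusion

Surrogate-gradient training of deep sign networks can converge without stable features. In residual networks of polynomial depth, every update changes a constant fraction of the last-layer neurons, and yet the perceptron rule stops within Novikoff's bound plus one.

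The result has limits. The weights are real-valued and move little, and the features change through sensitivity to small perturbations. We do not show that better features are learned, so the question of [26] remains open for large steps. The degree of our polynomial is large and was not optimized. We treat neither general real error signals nor the clipped-identity surrogate, and we do not prove that plain networks need exponential width.

## Appendix A: Proofs

Let $K\ge1$ bound both $|\varphi|$ and the Lipschitz constant of $\varphi$. Let $\Phi(\rho)=\mathbb E\,\varphi(Z)\varphi(Z')$ for standard normal $Z,Z'$ with correlation $\rho$. Recall that $\mathbb E\operatorname{sgn}Z\operatorname{sgn}Z'=\kappa(\rho)$.

Since $|\chi|\le K$ and $|\Phi|\le K^2$, products over any set of layers satisfy

$$
\prod_l|\alpha_l^2+\beta_l^2\chi|\le e^{KS},\qquad \prod_l|\alpha_l^2+\beta_l^2\Phi|\le e^{K^2S},\qquad\text{and so}\quad |\Psi^l|\le(1+S)e^{KS}\le e^{(K+1)S}. \tag{4}
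$$

The functions $\kappa$ and $\chi$ are $\frac12$-Hölder. By (1) and (4), so is $\Psi$, with constant $O^*(1)$.

### A.1 Entrywise Functions of Matrices

Call a function on a cube $[-1,1]^k$ *positive* if it is a convergent power series with nonnegative coefficients. The function $\kappa$ is positive, and its coefficient of each odd degree $j$ is at least $cj^{-3/2}$. The function $\Phi$ is positive by the Hermite expansion of $\varphi$. Also,

$$\chi(\rho)=\sqrt{2/\pi}\int e^{-\xi^2/2}e^{\xi^2\rho^2/2}\mu(d\xi)$$

is positive, and $\chi\ge\chi(0)>0$. Hence $F_{k:l}$, $\Psi$ and $\Theta$ are positive.

The Schur product theorem gives three facts.

* **(F1)** Let $H$ be positive, and let $P_i\succeq Q_i\succeq0$ have entries in $[-1,1]$. Then $H(P_1,\dots,P_k)\succeq H(Q_1,\dots,Q_k)\succeq0$.
* **(F2)** If $P\succeq0$ has constant diagonal $p$ and $Q\succeq\lambda I$, then $P\circ Q\succeq p\lambda I$.
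* **(F3)** If a correlation matrix satisfies $P\succeq\lambda I$ with $\lambda\ge0$, then $\Phi(P)\succeq\lambda\operatorname{Var}(\varphi(Z))\,I$.

For (F3), write $\Phi(P)=\Phi(P-\lambda I)+(\Phi(1)-\Phi(1-\lambda))I$. Then use $1-(1-\lambda)^j\ge\lambda$ for $j\ge1$.

**Lemma 7.** *Let $P$ be an $n\times n$ correlation matrix with $|P_{ij}|\le1-\Delta$ for $i\neq j$, where $0<\Delta\le1$. If $0\le\tau'\le\Delta/(8\log4n)$, then $\kappa((1-\tau')P)\succeq c\sqrt{\Delta/\log 4n}\;I$.*

*Proof.* Put $j_0=\log(4n)/\Delta$. For $j\in[j_0,4j_0]$, Gershgorin's theorem gives $P^{\circ j}\succeq\frac34I$, and we also have $(1-\tau')^j\ge\frac12$. The coefficients of $\kappa$ in this range sum to $\Omega(j_0^{-1/2})$. All other terms of the series are positive semidefinite. ∎

### A.2 A Gaussian Representation of the Run

In Appendices A.2–A.4 we fix one sequence $(x_t,y_t)_{t\le T}$ and allow failure probability $\delta'=\delta(3n)^{-T}$. A union bound over sequences then gives Proposition 2. Note that $\log(1/\delta')=O^*(1)$.

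Here $W^l$ and $a$ denote the initial weights. Sums that involve backward quantities run over updates only. For $1\le l\le L$, the matrix used in round $t$ is

$$W^l_t=W^l+\eta\beta_l\sum_{s<t}y_s\,g_s^l\,\langle h_s^{l-1},\cdot\rangle. \tag{5}$$

The run therefore accesses $W=W^l$ only through the products $Wh_t^{l-1}$ and $W^\top g_t^l$.

For each such matrix, keep two orthonormal lists: $e_1,e_2,\dots$ for forward products and $e'_1,e'_2,\dots$ for backward products. Before each product, append one vector to the relevant list by Gram–Schmidt. If the argument already lies in the span, append any measurably chosen unit vector orthogonal to it. Then reveal $We_i$ or $W^\top e'_k$. The weights $W^0$ and $a$ are revealed at the start.

We use the following conditioning fact [7, 4]. Let $\Pi$ and $\Pi'$ be the projections onto the spans of the vectors $e_i$ and $e'_k$ whose products have been revealed. Conditionally on everything revealed, $(I-\Pi')W(I-\Pi)$ has the same law as it would have for an independent copy of $W$.

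When revealing $We_i$, define the *seed*

$$\xi_i=(I-\Pi')We_i+\Pi'\tilde\xi_i,$$

where $\tilde\xi_i$ is an auxiliary independent standard Gaussian vector. Define $\zeta_k$ from $W^\top e_k'$ in the same way, with $\Pi$ in place of $\Pi'$. Each seed is $N(0,I_m)$ conditionally on the past.

If $e'_k$ precedes $e_i$, then $W^\top e'_k-\zeta_k$ is orthogonal to $e_i$. Hence

$$We_i=\xi_i+\sum_{k:\ e'_k\text{ precedes }e_i}e'_k\big(\langle\zeta_k,e_i\rangle-\langle e'_k,\xi_i\rangle\big).$$

Let $A_l=\sum_i\xi_i\langle e_i,\cdot\rangle$ and $B_l=\sum_k\zeta_k\langle e'_k,\cdot\rangle$, where the sums run over the current lists. Put $o_{ki}=\langle e'_k,\xi_i\rangle$ if $e_k'$ precedes $e_i$, and $o_{ki}=\langle\zeta_k,e_i\rangle$ otherwise. In both cases $o_{ki}\sim N(0,1/m)$, because the seed is drawn after the direction is fixed. Summing the last display and its transposed version gives, for the arguments $h$ and $g$ of the products,

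$$
W^lh=A_lh+B_l^*h-\sum_{k,i}o_{ki}\langle e_i,h\rangle e'_k,\qquad 
(W^l)^\top g=B_lg+A_l^*g-\sum_{k,i}o_{ki}\langle e'_k,g\rangle e_i. \tag{6}
$$

Collect the following vectors as the columns of a matrix $\Omega\in\mathbb R^{m\times N}$, where $N=O(LT)$.

* The *forward* columns are all the $\xi_i$, together with the images under $W^0$ of an orthonormal basis of $\operatorname{span}\{x_t\}$.
* The *backward columns of level $l$*, for $l<L$, are the seeds $\zeta_k$ of $W^{l+1}$. The only backward column of level $L$ is $a$.

The rows $\omega_1,\dots,\omega_m$ of $\Omega$ are independent $N(0,I_N)$ vectors. We call a vector in $\mathbb R^N$ forward or backward according to its support.

### A.3 Uniform Estimates

Let $\mathcal D(\nu)$ be the class of functions

$$D(\omega)=\sum_{i\le(L+1)T}\varphi(u_i\cdot\omega)\,(v_i\cdot\omega),$$

where the $u_i$ are forward unit vectors, the $v_i$ are backward vectors, and $\sum_i|v_i|\le\nu$. Write $D(\Omega)=(D(\omega_j))_{j\le m}$.

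Let $\sigma_w(z)=\max(-1,\min(1,z/w))$ and $J_w(z)=\min(1,(2-|z|/w)_+)$. Below, $w\in\{\eta^{2/3},\eta^{4/3}\}$.

**Lemma 8.** *With probability at least $1-\delta'$, the following statements hold.*

1. *The last terms in (6) have norms at most $\eta^2\|h\|$ and $\eta^2\|g\|$.*
2. *$\max_j|\omega_j|=O^*(1)$, and $\sum_l\|A_l^*q\|^2\le4\|q\|^2$ for all $q\in\mathbb R^m$.*
3. *For all $D,D'\in\mathcal D(1)$ and all unit vectors $u,v$, each of the functions*
$$DD',\qquad (v\cdot\omega)D,\qquad (v\cdot\omega)\,\sigma_w(u\cdot\omega+D),\qquad J_w(u\cdot\omega+D),\qquad \sigma_w(u\cdot\omega)\,\sigma_w(v\cdot\omega)$$
*has an average over the rows of $\Omega$ that is within $\eta^2$ of its Gaussian expectation.*

*Proof.* Gaussian tail bounds give $\max|o_{ki}|=O^*(m^{-1/2})=O^*(\eta^3)$ and $\max_j|\omega_j|=O^*(1)$. They also bound the largest singular value of $\Omega$ by $2\sqrt m$. The first two claims follow, since $\sum_l\|A_l^*q\|^2\le|\Omega^\top q|^2/m^2$.

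Each function in the third claim has sub-exponential norm bounded in terms of $K$. Its parameters range over a set of dimension and radius $O^*(1)$. Since $1/w\le m$, it is Lipschitz in these parameters with constant $O^*(m)(1+|\omega|^3)$. A net of radius $m^{-2}$ has log-cardinality $O^*(1)$. Bernstein's inequality on this net gives deviations $O^*(m^{-1/2})$, and passing from the net to all parameters costs $O^*(1/m)$. ∎

We work on this event from now on. By uniformity, the parameters may depend on $\Omega$. Expectations are always over an independent $\omega$, with the parameters held fixed.

**Lemma 9 (Response of a sign layer).** *Let $u$ be a forward unit vector, let $D\in\mathcal D(\nu)$ with $\nu\le1$, and suppose that $\|z-\Omega u-D(\Omega)\|\le\epsilon$. Put $E=w+\nu^2+\epsilon^2/w^2$.*

1. *The vectors $\operatorname{sgn}z$ and $\sigma_w(\Omega u+D(\Omega))$ differ in a fraction $O^*(E)$ of their coordinates.*
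2. *For every backward unit vector $v$,*
$$\langle\Omega v,\operatorname{sgn}z\rangle=\sum_i\chi(u\cdot u_i)\,(v\cdot v_i)+O^*(E).$$

*Proof.* Write $\omega=Zu+\omega^\perp$, and put $D_0=D(\omega^\perp)$ and $Q=K\sum_i|v_i\cdot\omega|$. The variables $D_0$, $Q$ and $v\cdot\omega$ are functions of $\omega^\perp$. Moreover $|D|\le Q$, $|D_0|\le Q$ and $|D-D_0|\le Q|Z|$.

Consider the event
$$\mathcal E=\{|Z+D_0|\le2w+Q(Q+2w)\}.$$
Outside $\mathcal E$, we have $|Z+D|>2w$, and $Z+D$ has the sign of $Z+D_0$. Indeed, this is clear when $|Z|>Q+2w$, and otherwise $|D-D_0|\le Q(Q+2w)$. Since $\Pr(\mathcal E\mid\omega^\perp)\le2w+Q(Q+2w)$, we obtain

$$
\mathbb E J_w(Z+D)\le C(w+\nu^2),\qquad \mathbb E\,|v\cdot\omega|\,\big|\sigma_w(Z+D)-\operatorname{sgn}(Z+D_0)\big|\le C(w+\nu^2). \tag{7}
$$

Let $\hat z=\Omega u+D(\Omega)$. If $\operatorname{sgn}z_j\ne\sigma_w(\hat z_j)$, then $|\hat z_j|<w$ or $|z_j-\hat z_j|\ge w$. By (7) and Lemma 8, the first case covers a fraction $O(w+\nu^2)$ of the coordinates. The second covers a fraction at most $\epsilon^2/w^2$. This proves the first claim.

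The entries of $\Omega v$ are $O^*(1)$. So the first claim, Lemma 8 and (7) give
$$\langle\Omega v,\operatorname{sgn}z\rangle=\mathbb E\,(v\cdot\omega)\operatorname{sgn}(Z+D_0)+O^*(E).$$
Next, $\mathbb E[\operatorname{sgn}(Z+D_0)\mid\omega^\perp]=\sqrt{2/\pi}\,D_0+O(Q^2)$. Forward and backward coordinates are independent, and $u_i\cdot\omega^\perp$ has variance $1-(u\cdot u_i)^2$. Therefore
$$\sqrt{2/\pi}\;\mathbb E\,(v\cdot\omega)D_0=\sum_i\chi(u\cdot u_i)(v\cdot v_i). \qquad ∎$$

### A.4 Proof of Proposition 2

Write $\alpha_{k:l}=\prod_{i=k+1}^l\alpha_i$. Put $\Gamma^l_{st}=\langle g_s^l,g_t^l\rangle$ for $l\le L$, and $\Gamma^{L+1}_{st}=1$. Define

$$
Z_t^0=W^0x_t,\qquad Z_t^l=\alpha_lZ_t^{l-1}+\beta_lA_lh_t^{l-1},\qquad Y_s^l=B_{l+1}g_s^{l+1}\quad(l<L),\qquad Y_s^L=a .
$$

Then $Z_t^l=\Omega u_t^l$ for a forward vector $u^l_t$, and $Y_s^l=\Omega v_s^l$ for a backward vector $v_s^l$ of level $l$. Different matrices use different columns of $\Omega$, so the following identities are exact:

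$$u_s^l\cdot u_t^l=P^l_{st},\qquad v_s^l\cdot v_t^l=\Gamma^{l+1}_{st},\qquad v_s^l\cdot v_t^j=0\quad(j\ne l).$$

We will approximate $g_s^k$ by

$$G_s^k=\sum_{j=k}^L\alpha_{k:j}\,\beta_{j+1}\,\varphi(Z_s^j)\circ Y_s^j. \tag{8}$$

Let $\Lambda_1=3\Lambda^{K^2+1}$. We prove the following four statements by induction, in the order of the computation. The last three concern updates only.

* **(H1)** There are coefficients with $|c^k_{st}|\le\Lambda_1\eta$ such that
$$\Big\|z_t^l-Z_t^l-\sum_{s<t}\sum_{k\le l}\alpha_{k:l}\,c^k_{st}\,g_s^k\Big\|\le l\eta^2 .$$
* **(H2)** $\|g_t^l\|\le\Lambda_1$.
* **(H3)** $\|g_t^l-G_t^l\|\le\Lambda_2\eta$.
* **(H4)** On the updates up to round $t$, we have $\Gamma^l\succeq\eta^{1/3}I$ for $0\le l\le L$.

Here $\Lambda_2$ is a fixed power of $\Lambda$, which Step 3 determines from (H1) and (H2) alone. The four hypotheses thus have fixed constants, and the exponents hidden in $O^*$ do not grow during the induction.

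**Step 1: The forward pass.** Assume the hypotheses for all rounds before $t$. At layer $0$, (H1) holds exactly with $c^0_{st}=\eta y_sP^0_{st}$. Suppose that it holds up to layer $l$, and put
$$\theta^l_{st}=\sum_{k\le l}\alpha_{k:l}^2\,c^k_{st}.$$

By (H1) and (H2), $\|z_t^l-Z_t^l\|=O^*(\eta)$, and the same is true in earlier rounds. Apply the first claim of Lemma 9 with $D=0$ and $w=\eta^{2/3}$, and then Lemma 8. This gives

$$\langle h_s^l,h_t^l\rangle=\mathbb E\,\sigma_w(u_s^l\cdot\omega)\,\sigma_w(u_t^l\cdot\omega)+O^*(\eta^{2/3})=\kappa(P_{st}^l)+O^*(\eta^{2/3}),$$

which is part (b).

By (H3), replacing each $g_s^k$ by $G_s^k$ in (H1) costs $O^*(\eta^2)$. After this replacement, the double sum equals $D(\Omega)$ for some $D\in\mathcal D(O^*(\eta))$. By (8), the coefficient of $\varphi(Z_s^l)\circ Y_s^l$ in it is $\beta_{l+1}\theta^l_{st}$.

Apply the second claim of Lemma 9 with $w=\eta^{4/3}$. For every backward unit vector $v$ of level $l$, the terms from other levels vanish, and

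$$
\langle\Omega v,h_t^l\rangle=\beta_{l+1}\sum_{s<t}\theta^l_{st}\,\chi(P^l_{st})\,(v\cdot v_s^l)+O^*(\eta^{4/3}). \tag{9}
$$

Here $v$ may also involve seeds drawn after round $t$, because Lemma 9 is uniform in $v$.

Suppose that $l<L$. The coordinates of $v_s^l$ are $\langle e_k',g_s^{l+1}\rangle$, so (9) implies

$$B_{l+1}^*h_t^l=\beta_{l+1}\sum_{s<t}\theta^l_{st}\,\chi(P^l_{st})\,g_s^{l+1}+O^*(\eta^{4/3}).$$

By (H4), the vectors $g_s^{l+1}$ with $s<t$ are linearly independent, so they span the same space as the current list $(e_k')$. The error term lies in this space. By (H4) again, it is a combination of these vectors with coefficients $O^*(\eta^{4/3-1/6})=O^*(\eta^{7/6})$.

We absorb the error into the coefficients. Then (5), (6) and part (b) give the representation in (H1) at layer $l+1$, with

$$c^{l+1}_{st}=\beta_{l+1}^2\big(\chi(P^l_{st})\,\theta^l_{st}+\eta y_s\,\kappa(P^l_{st})\big)+O^*(\eta^{7/6}).$$

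Since $\theta^{l+1}_{st}=\alpha_{l+1}^2\theta^l_{st}+c^{l+1}_{st}$, the numbers $\theta^l_{st}/(\eta y_s)$ follow recursion (1) up to additive errors. By (4),

$$\theta^{l+1}_{st}=\eta y_s\,\Psi^{l+1}(P^0_{st},\dots,P^{l}_{st})+O^*(\eta^{7/6}). \tag{10}$$

In particular, $|c^{l+1}_{st}|\le|\theta_{st}^{l+1}|+|\theta_{st}^{l}|\le\Lambda_1\eta$. This closes (H1).

At the last layer,
$$f_t=\langle a,h_t^L\rangle+\eta\sum_{s<t}y_s\langle h_s^L,h_t^L\rangle.$$
Using (9) with $\Omega v=a$, together with (10) and part (b), we obtain part (a).

**Step 2: Updates separate the features.** Let $s<t$ be separated. Put $\theta^0_{rs}=0$ for $r\ge s$, and define

$$\bar v=\beta_1\sum_{r<t}\big(\theta^0_{rt}\,\chi(P^0_{rt})-\theta^0_{rs}\,\chi(P^0_{rs})\big)\,v_r^0 .$$

Some update $r$ lies in $[s,t)$. Its coefficient in $\bar v$ has absolute value at least $\beta_1\eta\chi(0)/2$, because $P^0_{rt}\ge1/2$. The vectors $v_r^0$ have Gram matrix $\Gamma^1$, so (H4) gives $|\bar v|\ge\beta_1\chi(0)\eta^{7/6}/2$.

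Apply (9) to both rounds with $v=\bar v/|\bar v|$ and subtract. This yields

$$2\,p^0_{st}\max_j|\omega_j|\ \ge\ \langle\Omega v,h_t^0-h_s^0\rangle\ \ge\ |\bar v|-O^*(\eta^{4/3}).$$

Since $7/6<6/5<4/3$, it follows that $p^0_{st}\ge\eta^{6/5}$.

Next, suppose that $p^{l-1}_{st}\ge\eta^{6/5}$. Definition (2) reads

$$1-P^l_{st}=\alpha_l^2(1-P^{l-1}_{st})+2\beta_l^2\,p^{l-1}_{st}, \tag{11}$$

so $(1-P^l_{st})^{1/2}\ge\beta_l\eta^{3/5}$. By part (b) and the inequality $\arccos(1-\Delta)\ge\sqrt{2\Delta}$,

$$p^l_{st}\ge\frac{\sqrt2}{\pi}(1-P^l_{st})^{1/2}-O^*(\eta^{2/3}).$$

Because $\sqrt2/\pi>0.45$ and $3/5<5/8<2/3$, we conclude that

$$p^l_{st}\ \ge\ 0.4\,(1-P^l_{st})^{1/2}\ \ge\ \tfrac12\beta_l\,(p^{l-1}_{st})^{1/2}\ \ge\ \eta^{5/8}. \tag{12}$$

By induction, (12) holds for all $l\ge1$. This proves part (c).

**Step 3: The backward pass.** Let round $t$ be an update, and drop the index $t$. Put $R^l=g^l-G^l$. Define $q_{L+1}=R^L$ and $q_l=R^{l-1}-\alpha_lR^l$ for $1\le l\le L$.

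The readout has moved by at most $\eta T$, and $\|z^L-Z^L\|=O^*(\eta)$. Hence $\|q_{L+1}\|=O^*(\eta)$. Suppose that (H2) holds at layers $l,\dots,L$. By (8),

$$q_l=\beta_l\,\varphi(z^{l-1})\circ\big((W_t^l)^\top g^l-Y^{l-1}\big)+\beta_l\big(\varphi(z^{l-1})-\varphi(Z^{l-1})\big)\circ Y^{l-1}.$$

The second term is $O^*(\eta)$, because $\varphi$ is Lipschitz and the entries of $Y^{l-1}$ are $O^*(1)$. For the first term, (5) and (6) give
$$(W_t^l)^\top g^l-Y^{l-1}=A_l^*G^l+A_l^*R^l+O^*(\eta).$$
The function that defines $G^l$ is odd in the backward coordinates, so it is uncorrelated with every forward linear form. Lemma 8 then gives $A_l^*G^l=O^*(\eta^2)$. Finally, $R^l$ is a combination of the $q_k$, $k>l$, with coefficients in $[0,1]$. Therefore

$$\|q_l\|\le K\beta_l\sum_{k>l}\|A_l^*q_k\|+O^*(\eta). \tag{13}$$

A direct iteration of (13) would lose a factor exponential in $\sum_l\beta_l$. We use weights instead. Let
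$$\lambda_k=1+2K\Big(\sum_{l<k}\beta_l^2\lambda_l^2\Big)^{1/2}.$$
Then $\lambda_k^2\le2+8K^2\sum_{l<k}\beta_l^2\lambda_l^2$, so Grönwall's inequality gives $\lambda_k^2\le2e^{8K^2S}$. By Cauchy–Schwarz and the second claim of Lemma 8,

$$\sum_{l<k}K\beta_l\lambda_l\,\|A_l^*q_k\|\le(\lambda_k-1)\,\|q_k\| .$$

Multiply (13) by $\lambda_l$ and sum over the layers treated so far, including $L+1$. This gives
$$\sum_l\lambda_l\|q_l\|\le\sum_k(\lambda_k-1)\|q_k\|+O^*(\eta),$$
that is, $\sum_l\|q_l\|=O^*(\eta)$. This proves (H3) at layer $l-1$ and defines $\Lambda_2$.

Once (H3) is known at layer $k$, Lemma 8 and (8) give, for all updates $r,s\le t$,

$$\Gamma^k_{rs}=\sum_{j\ge k}\alpha_{k:j}^2\,\beta_{j+1}^2\,\Phi(P^j_{rs})\,\Gamma^{j+1}_{rs}+O^*(\eta).$$

Comparing consecutive layers, we get $\Gamma^k_{rs}=\big(\alpha_{k+1}^2+\beta_{k+1}^2\Phi(P^k_{rs})\big)\Gamma^{k+1}_{rs}+O^*(\eta)$. By (4), this unrolls to

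$$\Gamma^k_{rs}=\prod_{j=k}^L\big(\alpha_{j+1}^2+\beta_{j+1}^2\Phi(P^j_{rs})\big)+O^*(\eta). \tag{14}$$

In particular, $\|g^k\|^2\le e^{K^2S}+1$, which is (H2) at layer $k$. The downward induction starts from (H3) at layer $L$, so it proves (H2) and (H3) at all layers.

**Step 4: The backward vectors are well conditioned.** Restrict all matrices to the updates up to round $t$. Any two of these rounds are separated. Since $L-2\ge1$, (11) and (12) show that the off-diagonal entries of $P^{L-1}$ are at most $1-\beta_{L-1}^2\eta^{5/8}$.

These entries are also at least $-1/2$. Indeed, $P^0$ has positive entries, $F_l(\rho)\ge\min(\rho,0)$, and part (b) gives

$$P^l=F_l(P^{l-1})+O^*(\eta^{2/3}). \tag{15}$$

Lemma 7 with $\tau'=0$, followed by (15), now yields $P^L\succeq\Lambda^{-C}\eta^{5/16}I$.

The factor $j=L$ in (14) is $\Phi(P^L)$. By (F3), its least eigenvalue is at least $\operatorname{Var}(\varphi(Z))\,\Lambda^{-C}\eta^{5/16}$. The variance is positive because $\varphi$ is continuous and not constant. Every other factor is positive semidefinite, with constant diagonal
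$$\alpha_{j+1}^2+\beta_{j+1}^2\Phi(1)\ge\Phi(1)^{\beta_{j+1}^2}.$$
By (F2), and since $5/16<1/3$,

$$\Gamma^k\succeq\Big(\min(1,\Phi(1))^S\operatorname{Var}(\varphi(Z))\,\Lambda^{-C}\eta^{5/16}-O^*(\eta)\Big)I\succeq\eta^{1/3}I .$$

This proves (H4) and completes the induction. ∎

### A.5 Proofs of Proposition 3 and Theorem 4

Put $q=1-\tau$ and fix $l$. Each $F_{k:l}$ is positive and equals $1$ at $1$. By convexity on $[0,1]$, it is $(1/\tau)$-Lipschitz on $[-q,q]$. Since $F_k$ has no constant term, $qF_k(P)\succeq F_k(qP)\succeq0$ for every correlation matrix $P$. So (15) and (F1) give

$$F_{k:l}(qP^k)=F_{k:l}\big(qF_k(P^{k-1})\big)+O^*(\eta^{2/3})\succeq F_{k-1:l}(qP^{k-1})-O^*(\eta^{2/3})\,I .$$

Chain these inequalities from $k=l$ down to $k=1$. For a number $\epsilon=O^*(\eta^{2/3})$, we obtain

$$P^l+\epsilon I\ \succeq\ qP^l+\epsilon I\ \succeq\ F_{0:l}(qP^0)\qquad\text{for all }l.$$

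Divide the outer terms by $1+\epsilon$, so that all entries lie in $[-1,1]$, and apply (F1) to $\Psi$. By the Hölder continuity of $\Psi$, the two resulting matrices are within $O^*(\sqrt\epsilon)$ of $\widehat\Theta$ and $\Theta(qP^0)$, respectively. This proves Proposition 3.

For Theorem 4, the diagonal of $\widehat\Theta$ equals $\Theta(1)$. Proposition 2(a) therefore gives

$$y^\top\widehat\Theta y=M\,\Theta(1)+2\sum_ty_tf_t/\eta+O^*(\eta^{1/6}).$$

On the other hand, the reproducing property and Proposition 3 give

$$2\sum_ty_tf^*(x_t)\le\|f^*\|^2_{\mathcal H}+\sum_{s,t}y_sy_t\,\mathcal K(x_s,x_t)\le\|f^*\|_{\mathcal H}^2+y^\top\widehat\Theta y+O^*(\eta^{1/3}).$$

The two error terms sum to at most $1$, and $\Theta(1)\ge\kappa(1)=1$. This proves (3). ∎

### A.6 Proof of Theorem 5

Drop the indices $s,t$. We may assume that $k<L$. We have $p^0\ge1/m$ and $2^k\ge\log_2m$. Iterating the middle inequality of (12) gives
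$$p^k\ge(\beta_k/2)^2\,(p^0)^{2^{-k}}\ge\beta_k^2/8.$$

Let $r_l=\min\{\frac12,(1-P^l)^{1/2}\}$. By (11), $r_{k+1}\ge\beta_{k+1}^2/2$. Whenever $r_{l-1}\ge\beta_l^2/10$, (11) and (12) give

$$1-P^l\ \ge\ \alpha_l^2r_{l-1}^2+0.8\,\beta_l^2r_{l-1}\ \ge\ r_{l-1}^2+0.3\,\beta_l^2r_{l-1}\ \ge\ \big(r_{l-1}+\beta_l^2/10\big)^2 .$$

The $\beta_l$ are nonincreasing, so the condition on $r_{l-1}$ persists for all $l\ge k+2$. Hence $r_L\ge\min\{\frac12,\frac1{10}\sum_{l=k+1}^L\beta_l^2\}$. The theorem follows from $p^L\ge0.4\,r_L$. ∎

### A.7 Proof of Theorem 6

Rounds without a mistake leave the network unchanged, so we delete them. Take the first $M\le T$ mistakes and pad the sequence to length $T$ with $y_t=0$. Each mistake has $y_tf_t\le0$ and $y_tf^*(x_t)\ge1$. Applying (3) to $Mf^*/\|f^*\|^2_{\mathcal H}$ gives

$$M^2\le(M+1)\,\Theta(1)\,\|f^*\|_{\mathcal H}^2\le(M+1)\,\gamma^{-2}.$$

Thus $M<\gamma^{-2}+1\le T$. A $T$-th mistake therefore never occurs, and the bound applies to the total number of mistakes.

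For the margin estimates, write $H\gg H'$ when $H-H'$ is a positive function. By (1), $\Theta\gg\kappa(F_{0:L})$.

(a) We have $\kappa(\rho)\gg\frac2\pi\rho$, $\;F_l(\rho)\gg(2/\pi)^{\beta_l^2}\rho$ and $F_1\gg\beta_1^2\kappa$. Hence $\Theta\gg(2/\pi)^S\beta_1^2\,\kappa$. By Lemma 7, the Gram matrix of $\mathcal K$ on $\mathcal X$ has least eigenvalue
$$\lambda\ge c\,(2/\pi)^S\beta_1^2\sqrt{\Delta/\log4n}.$$
The minimum-norm interpolant of the labels has squared norm at most $n/\lambda$, and (4) bounds $\Theta(1)$.

(b) Here $F_{0:L}(\rho)\gg(1-1/L)^L\rho\gg\rho/4$, so the kernel $\mathcal K(x,x')-\kappa(x\cdot x'/8)$ is positive semidefinite. The Hilbert space of a dominated kernel is contained in that of the dominating kernel, and the inclusion does not increase norms [3]. Thus $\|f^*\|_{\mathcal H}\le R$. Finally, $S=2$, so $\Theta(1)\le e^{2(K+1)}$. ∎

The Schur product and Gershgorin theorems used above can be found in [11]. The Gaussian tail, singular value and Bernstein bounds can be found in [15, 22].
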